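\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\dks}{d_{\mathrm{KS}}}
\newcommand{\tdks}{\widetilde d_{\mathrm{KS}}}

\title{On a Coupling Proof of a Coverage Inequality for Order Statistics, with a Correction for Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayes pictured a binomial experiment as balls thrown on a table. Throw one ball, then $B$ more: by symmetry, the first is equally likely to lie in each of the $B+1$ gaps left by the others. What if the first throw is slightly biased? A run of consecutive gaps is an interval, so its probability changes by at most the largest bias on an interval. We show that this observation proves the main theorem of Paul and Kuchibhotla (2026), which bounds the coverage error of intervals formed by the order statistics of conditionally independent and identically distributed random variables. The proof evaluates no sum or integral. One of the six inequalities in that theorem, the upper bound for closed intervals, is false as printed when ties can occur. We give a counterexample and prove the bound with the missing term.
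\end{abstract}

\section{Introduction and Motivation}
\label{sec:intro}

Suppose $U,U_1,\ldots,U_B$ are independent and identically distributed (IID) uniform random variables on $(0,1)$, and sort the last $B$ of them as $U_{(1)}\le\cdots\le U_{(B)}$. All $B+1$ possible ranks of $U$ are equally likely, so
\begin{equation}
\label{eq:rank}
\PP\bigl(U_{(a)}<U\le U_{(k)}\bigr)=\frac{k-a}{B+1},\qquad 1\le a<k\le B.
\end{equation}
This symmetry is behind the exactness of Monte Carlo tests \citep{dwass1957,hope1968}. Resampling methods need an approximate form of it. In the bootstrap, for example, the replicates $W_1,\ldots,W_B$ are IID only conditionally on the data $Z$, and they are compared with a root $\psi(Z)$ whose law they only approximate. How far can the coverage of $\psi(Z)$ by $[W_{(a)},W_{(k)})$ be from \eqref{eq:rank}?

\citet{hall1986} treated one-sided intervals, starting from the fact that the number of replicates below $\psi(Z)$ is binomial given $Z$. The two-sided answer is Theorem~1 of \citet{paul2026}: the error is at most the largest discrepancy, over intervals, between the uniform law and the law of $p=\PP(W_1\le\psi(Z)\mid Z)$. Theirs is the only earlier proof of this statement that we know. It writes the coverage as an integral of binomial sums and splits off a main term, which is evaluated by Beta integrals. The remainder is an integral against a signed measure, and is bounded by inverting binomial distribution functions in the success probability and changing the order of integration.

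Our proof is the following line, in which the uniforms are independent of $Z$:
\begin{equation}
\label{eq:line}
\PP\bigl(W_{(a)}\le\psi(Z)<W_{(k)}\bigr)
~=~\PP\bigl(U_{(a)}<p\le U_{(k)}\bigr)
~\approx~\PP\bigl(U_{(a)}<U\le U_{(k)}\bigr).
\end{equation}
The equality holds because, given $Z$, the events $\{W_i\le\psi(Z)\}$ are independent with probability $p$, and so are the events $\{U_i<p\}$. It trades an interval that depends on its target for one that is \emph{independent} of its target. The new interval can therefore be held fixed, and replacing $p$ by $U$ costs at most the discrepancy, by the definition of the discrepancy. The last probability is \eqref{eq:rank}.

The ingredients are classical. Conditioning on $Z$ and counting is Hall's idea, and generating a binomial count from uniform throws goes back to \citet{bayes1763}. One-sided relatives of the equality in \eqref{eq:line} are also known. \citet{jockel1986} writes the power of a Monte Carlo test as a Beta mixture of the powers of exact tests, and \citet{ramos2026} express conformal coverage through one uniform order statistic when the calibration scores are continuous and independent of the test score. For other guarantees with conditionally IID replicates, see \citet{huang2026}, whose Theorem~3 has an additional error term of order $\sqrt{\log B/B}$, and \citet{barber2026}, who bound the type-I error under structural or total variation assumptions. What we add is the observation that coupling both endpoints at once gives the two-sided theorem directly, with no continuity assumption and no calculation.

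\subsection{Contributions}

\begin{enumerate}[leftmargin=*,itemsep=0.35em]
\item We prove Theorem~1 of \citet{paul2026} by the argument \eqref{eq:line}. Five of its six inequalities are obtained exactly as printed, with the same hypotheses and constants.
\item We show that the sixth is false in general. We prove it with an added tie probability, which vanishes in the absence of ties, and give an example in which the corrected bound is an equality.
\item As a by-product, the same use of an independent random threshold shortens the proof of their Theorem~3, on non-identically distributed replicates, and lowers its constant $6$ to $2$.
\end{enumerate}

\paragraph{Organization.}
The results are stated in Section~\ref{sec:master}, two of their uses are recorded in Section~\ref{sec:applications}, and Section~\ref{sec:discussion} compares the old and new arguments. The proofs are in the appendix. Section~\ref{app:main} contains the entire proof of the main theorem and relies on no other result.

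\section{Master theorems}
\label{sec:master}

Let $W_1,\ldots,W_B$ take values in $\mathcal W\subset\mathbb R$, let $Z$ be a random vector on the same probability space, and let $\psi$ be real-valued and measurable. Write $W_{(1)}\le\cdots\le W_{(B)}$ for the order statistics and put $W_{(B+1)}=+\infty$. We allow $W_{(0)}$ to be any constant in $[-\infty,\inf\mathcal W]$. This covers both the usual choice $-\infty$ and the choice $\min\mathcal W$ of \citet{paul2026}. For real random variables $X$ and $Y$, define
\[
\dks(X,Y)=\sup_t\bigl|\PP(X\le t)-\PP(Y\le t)\bigr|,\qquad
\tdks(X,Y)=\sup_{s\le t}\bigl|\PP(s<X\le t)-\PP(s<Y\le t)\bigr|.
\]
Throughout, $U$ is uniform on $(0,1)$.

\begin{theorem}[Theorem~1 of \citealp{paul2026}, corrected for ties]
\label{thm:main}
Let $W_1,\ldots,W_B$ be IID given $Z$. Put $F_0(Z)=\PP(W_1\le\psi(Z)\mid Z)$, $\widetilde F_0(Z)=\PP(W_1<\psi(Z)\mid Z)$, and
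\[
\Delta=\tdks(F_0(Z),U),\qquad \widetilde\Delta=\tdks(\widetilde F_0(Z),U).
\]
For integers $a,b$ with $0\le a<B-b\le B$, let
\[
c=1-\frac{a+b+1}{B+1},\qquad \tau=\PP\bigl(\psi(Z)=W_{(B-b)}=W_{(B-b+1)}\bigr).
\]
Then
\begin{align}
-\Delta~&\le~\PP\bigl(\psi(Z)\in[W_{(a)},W_{(B-b)}]\bigr)-c~\le~\frac1{B+1}+\Delta+\tau,\label{eq:closed}\\
-\Delta~&\le~\PP\bigl(\psi(Z)\in[W_{(a)},W_{(B-b)})\bigr)-c~\le~\Delta,\label{eq:right}\\
-\widetilde\Delta~&\le~\PP\bigl(\psi(Z)\in(W_{(a)},W_{(B-b)}]\bigr)-c~\le~\widetilde\Delta.\label{eq:left}
\end{align}
\end{theorem}

See Section~\ref{app:main} for the proof. The inequalities differ from the printed ones only by the term $\tau$. This term is zero if $b=0$, if $\PP(W_1=\psi(Z))=0$, or if the $W_i$ are almost surely distinct. The original proof asserts that when $\psi(Z)$ lies in the closed interval, at most $B-b$ of the $W_i$ satisfy $W_i\le\psi(Z)$. That assertion fails exactly on the event defining $\tau$. So Theorem~\ref{thm:main} gives the printed bound whenever that step is valid. The next result shows that $\tau$ cannot be dropped in general.

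\begin{prop}
\label{prop:ties}
Let $Z$ be uniform on $(0,1)$ and $\psi(Z)=Z$. Given $Z$, let the $W_i$ be independent, equal to $Z$ with probability $Z$ and to $Z+1$ otherwise. Then, for all $0\le a<B-b\le B$,
\[
\Delta=0,\qquad \tau=\frac b{B+1},\qquad
\PP\bigl(\psi(Z)\in[W_{(a)},W_{(B-b)}]\bigr)-c=\frac{b+1}{B+1}.
\]
Thus the upper bound in \eqref{eq:closed} is attained, and it fails without $\tau$ whenever $b\ge1$.
\end{prop}

The verification is in Section~\ref{app:ties}. For $B=3$ and $a=b=1$, the coverage is $3/4$ and the printed upper bound is $1/2$. Note that $\psi(Z)$ and all the $W_i$ have continuous marginal laws in this example.

\begin{remark}[One-sided intervals]
\label{rem:one}
When $a=0$ and $W_{(0)}=-\infty$, the comparison \eqref{eq:swap} in the proof involves only half-lines. Hence, for $1\le k\le B$,
\[
\Bigl|\PP(\psi(Z)<W_{(k)})-\tfrac{k}{B+1}\Bigr|\le\dks(F_0(Z),U),\qquad
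\Bigl|\PP(\psi(Z)\le W_{(k)})-\tfrac{k}{B+1}\Bigr|\le\dks(\widetilde F_0(Z),U).
\]
The coverage of the closed interval equals $\PP(\psi(Z)\le W_{(B-b)})-\PP(\psi(Z)<W_{(a)})$. It is therefore also at most $c+\Delta+\widetilde\Delta$, a bound that does not involve $\tau$.
\end{remark}

An independent random threshold is also useful when the replicates have different laws.

\begin{theorem}
\label{thm:indep}
Let $W_1,\ldots,W_B$ be independent given $Z$. Put $\overline F(Z)=B^{-1}\sum_{i=1}^B\PP(W_i\le\psi(Z)\mid Z)$ and $d=\dks(\overline F(Z),U)$. For $0\le a<B-b\le B$,
\[
\PP\bigl(\psi(Z)<W_{(a)}\bigr)\le\frac{3a}{2B}+d,\qquad
\PP\bigl(\psi(Z)\ge W_{(B-b)}\bigr)\le\frac{3(b+1)}{2B}+d.
\]
In particular, $\PP(\psi(Z)\in[W_{(a)},W_{(B-b)}])\ge1-3(a+b+1)/(2B)-2d$.
\end{theorem}

Theorem~3 of \citet{paul2026} is the last inequality with $6d$ in place of $2d$, and its proof uses the comparison of Poisson-binomial and binomial laws due to \citet{hoeffding1956}. The proof in Section~\ref{app:indep} uses the exponential Markov inequality \citep{chernoff1952} instead.

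\section{Applications}
\label{sec:applications}

\subsection{Bootstrap and subsampling}

Take $Z$ to be the data, $\psi(Z)$ the root at the true parameter, and $W_1,\ldots,W_B$ its resampled versions. For $\alpha\in(0,1)$ and $B\ge2/\alpha-1$, let $a=\lfloor(B+1)\alpha/2\rfloor$ and $k=a+\lceil(B+1)(1-\alpha)\rceil$. Then $1\le a<k\le B$, and \eqref{eq:right} reads
\[
\left|\PP\bigl(W_{(a)}\le\psi(Z)<W_{(k)}\bigr)-\frac{\lceil(B+1)(1-\alpha)\rceil}{B+1}\right|\le\Delta.
\]
This is the guarantee in Corollaries~1 and~2 of \citet{paul2026}. Resampling distributions typically have atoms, but the interval is half-open, so these corollaries need no correction for ties.

\subsection{Conformal prediction}

Let $R_1,\ldots,R_{m+1}$ be independent scores, let $\overline F$ be the average of the distribution functions of $R_1,\ldots,R_m$, and let $R_{(1)}\le\cdots\le R_{(m)}$ be their order statistics. Suppose $\alpha\in(0,1)$ and $j=\lfloor2m\alpha/3\rfloor\ge1$. Theorem~\ref{thm:indep} with $B=m$, $\psi(Z)=Z=R_{m+1}$ and $b=j-1$ gives
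\[
\PP\bigl(R_{m+1}\le R_{(m+1-j)}\bigr)\ge1-\alpha-\dks(\overline F(R_{m+1}),U).
\]
The slack is one third of that in the second part of their Corollary~5.

\section{Discussion}
\label{sec:discussion}

The coupling explains the steps of the analytic proof that it replaces. The Beta integrals there all equal $1/(B+1)$ because they are the probabilities of the possible ranks of $U$. The inverted binomial distribution functions are upper quantile functions of the $U_{(r)}$. The error is measured on intervals because $(U_{(a)},U_{(k)}]$ is an interval. Once these random variables are used directly, none of their laws has to be computed.

We have not reproved Theorems~2 and~4 of \citet{paul2026}. The upper bound in their Theorem~2 also needs a correction for ties, since its slack $\delta$ is zero in the example of Proposition~\ref{prop:ties}. It would be interesting to find a coupling proof of the corrected statement.

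\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\begin{center}
\Large\bf Appendix to ``On a Coupling Proof of a Coverage Inequality for Order Statistics, with a Correction for Ties''
\end{center}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Write $k=B-b$, so that $c=(k-a)/(B+1)$. Let $U,U_1,\ldots,U_B$ be IID uniform on $(0,1)$ and independent of $Z$. Put $U_{(0)}=-1$ and $U_{(B+1)}=1$, and take $W_{(0)}=-\infty$ until the last paragraph.

\paragraph{Half-open intervals.}
Here we allow any $0\le a<k\le B+1$. Let
\[
p=F_0(Z),\qquad S=\#\{i:W_i\le\psi(Z)\},\qquad N=\#\{i:U_i<p\}.
\]
Given $Z$, both $S$ and $N$ count the successes in $B$ independent trials with success probability $p$. So $(Z,S)$ and $(Z,N)$ have the same law, and
\begin{equation}
\label{eq:couple}
\PP\bigl(W_{(a)}\le\psi(Z)<W_{(k)}\bigr)=\PP(a\le S<k)=\PP(a\le N<k)=\PP\bigl(U_{(a)}<p\le U_{(k)}\bigr).
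\end{equation}
Both $p$ and $U$ are independent of $(U_1,\ldots,U_B)$. Conditioning on this vector fixes the interval, so the definition of $\Delta$ gives
\begin{equation}
\label{eq:swap}
\bigl|\PP\bigl(U_{(a)}<p\le U_{(k)}\bigr)-\PP\bigl(U_{(a)}<U\le U_{(k)}\bigr)\bigr|\le\Delta.
\end{equation}
The second probability is $(k-a)/(B+1)$, because the $B+1$ possible ranks of $U$ are equally likely. This proves \eqref{eq:right}. With $p=\widetilde F_0(Z)$ and $S=\#\{i:W_i<\psi(Z)\}$, the event $\{a\le S<k\}$ becomes $\{W_{(a)}<\psi(Z)\le W_{(k)}\}$, and the same lines prove \eqref{eq:left}.

\paragraph{Closed intervals.}
The interval $[W_{(a)},W_{(k)}]$ contains $[W_{(a)},W_{(k)})$. If it contains $\psi(Z)$, then so does $[W_{(a)},W_{(k+1)})$, unless $\psi(Z)=W_{(k)}=W_{(k+1)}$. Hence \eqref{eq:closed} follows from the half-open bound for $k$ and for $k+1$.

\paragraph{A finite value of $W_{(0)}$.}
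Only $a=0$ is affected. The intervals shrink, so the upper bounds persist. Since $W_1\ge W_{(0)}$, almost surely $F_0(Z)>0$ implies $\psi(Z)\ge W_{(0)}$, and $\widetilde F_0(Z)>0$ implies $\psi(Z)>W_{(0)}$. In each case the coverage is thus at least $\PP(p>0,\,S<k)=\PP(0<p\le U_{(k)})$, and \eqref{eq:swap} with $0$ in place of $U_{(0)}$ gives the lower bounds. \qed

\section{Proof of Proposition~\ref{prop:ties}}
\label{app:ties}

Here $F_0(Z)=Z$, so $\Delta=0$. By \eqref{eq:couple} and \eqref{eq:swap}, the count $S=\#\{i:W_i\le Z\}$ is uniform on $\{0,\ldots,B\}$. Every $W_i$ is at least $Z$. So the closed interval contains $Z$ exactly when $S\ge a$, which has probability $(B+1-a)/(B+1)=c+(b+1)/(B+1)$. For the same reason, $\tau=\PP(S\ge B-b+1)=b/(B+1)$. \qed

\section{Proof of Theorem~\ref{thm:indep}}
\label{app:indep}

Let $p_i=\PP(W_i\le\psi(Z)\mid Z)$, $p=\overline F(Z)$ and $S=\#\{i:W_i\le\psi(Z)\}$, and fix an integer $j\ge0$. For $0<\theta\le1$, Markov's inequality gives
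\[
\PP(S\le j\mid Z)\le\theta^{-j}\prod_{i=1}^B\bigl(1-(1-\theta)p_i\bigr)\le\theta^{-j}e^{-(1-\theta)Bp}.
\]
When $Bp>j$, take $\theta=j/(Bp)$, or let $\theta\downarrow0$ if $j=0$. This yields $\PP(S\le j\mid Z)\le g(Bp)$, where $g(x)=1$ for $x\le j$ and $g(x)=(x/j)^je^{j-x}$ for $x>j$ (read as $e^{-x}$ if $j=0$). The function $g$ is continuous and nonincreasing, and tends to $0$. So $g(x)=\PP(Y\ge x)$ for some $Y\ge0$, which we take independent of $Z$. Conditioning on $Y$,
\[
\PP(S\le j)\le\PP(p\le Y/B)\le\EE[Y]/B+d.
\]
If $j=0$, then $\EE[Y]=1$. If $j\ge1$, the binomial theorem gives
\begin{align*}
\EE[Y]=j+\int_0^\infty\Bigl(1+\frac tj\Bigr)^je^{-t}\,dt
&=j+1+\sum_{r=1}^j\frac{j(j-1)\cdots(j-r+1)}{j^r}\\
&\le j+1+\sum_{r=1}^j\frac{j-r+1}{j}=\frac{3(j+1)}2.
\end{align*}
In both cases,
\begin{equation}
\label{eq:tail}
\PP(S\le j)\le\frac{3(j+1)}{2B}+d.
\end{equation}
For $a\ge1$, the first inequality of the theorem is \eqref{eq:tail} with $j=a-1$. For $a=0$, it follows from $\PP(\psi(Z)<W_{(0)})\le\PP(p=0)\le d$. Finally, $B-S$ counts the successes in conditionally independent trials with average success probability $1-p$, and $\dks(1-p,U)=d$. So \eqref{eq:tail} also holds for $B-S$. Taking $j=b$ gives the second inequality, because $\{\psi(Z)\ge W_{(B-b)}\}=\{B-S\le b\}$. \qed

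\end{document}
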